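\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\OC}{\textsc{Optimal Compression}}
\newcommand{\myparagraph}[1]{\par\smallskip\noindent{\bf #1}}

\title{Optimal Portfolio Compression with Few Defaults:\\
Hardness for Two, and a Pseudo-Polynomial Algorithm\\ for Any Fixed Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider financial networks with nonnegative endowments in which cycles of debt may be
reduced by arbitrary real amounts before the market is cleared. Cs\'aji, Mateiu, Popa and
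Schlotter gave a polynomial-time test for whether such a portfolio compression can limit the
number of defaults to one. They asked whether it extends to two defaults, or to any
constant number~$k$.

We settle this question. On the negative side, the problem is $\NP$-complete for every fixed
$k\ge2$. Even under proportional clearing without default costs, and for every fixed
$\varepsilon\in(0,1)$, it is $\NP$-hard to tell whether some compression leaves only two of
the $n$ banks in default or every compression leaves more than $n-n^{\varepsilon}$. This
determines the best approximation ratio in that model to be $(\frac12+o(1))n$, unless
$\mathsf P=\NP$. When $k$ is part of the input, we strengthen the known $\NP$-hardness to
completeness for the existential theory of the reals.

On the positive side, for every fixed $k$ we solve the problem exactly in pseudo-polynomial
time when liabilities and endowments are integers. The algorithm allows
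priority-proportional clearing and arbitrary rational default costs.
\end{abstract}

\section{Introduction}

Banks that trade with each other accumulate obligations that partly offset one another.
Portfolio compression removes such redundancy: the banks on a cycle of debts lower all these
debts by a common amount, and no net position changes. The operation does change who bears
the losses when a bank fails. A creditor whose claim has been compressed is shielded, while
the remaining creditors must absorb more. The choice of a compression can therefore decide
whether a failure stays isolated or spreads.

A natural case is that of a mostly healthy market, where a handful of failures cannot be
avoided and everybody else should be protected. One might expect this case to be easy, since
all small sets of failing banks can be tried in turn. We show that it is already hard for
two failing banks whose identities are known, and that for any fixed number of failures the
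difficulty comes from the magnitude of the amounts involved.

\subsection{Related Work}

The work closest to ours falls into three groups.

\myparagraph{Clearing in financial networks.}
Proportional clearing goes back to \citet{EN}, and default costs to \citet{RV}.
Maximal clearing vectors in the presence of priorities can be computed in polynomial time
\citep{BHH,CMPS}. \citet{DHK} proved that several questions about clearing are complete for
the existential theory of the reals, $\ER$, once credit default swaps are present. Our markets
contain ordinary debts only.

\myparagraph{Optimizing compressions.}
\citet{DR} study how much debt compression can remove, while \citet{SS} and \citet{Ver} show
that removing debt can be harmful. \citet{AF} prove that optimal compression is $\NP$-hard for
an entropy objective. Our starting point is the paper of \citet{CMPS}. They prove that it is
$\NP$-hard to minimize the number of defaults, and to decide whether a given bank can be saved.
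In their reductions the number of defaulting banks grows with the input. They also give a
polynomial-time algorithm for one default (their Theorems 5 and~6), and leave open the case of
two defaults and that of larger constants.

\myparagraph{Parametric linear programs and cuts.}
With the recovery rates of the defaulting banks fixed, our problem becomes a linear program.
Optimizing over a single parameter in the matrix of a general linear program is $\NP$-complete
\citep{BCLL}. This rests on the reduction of \citet{Mat}, from which we borrow the idea of
storing a truth assignment in the digits of one number and testing it with one nonconvex
constraint. That reduction uses general linear inequalities, whereas we have to work with the
cut conditions of a flow network. Parametric networks can have exponentially many distinct
minimum cuts \citep{Car}, even with two monotone parameters \citep{ALM}. Our construction is in
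this tradition, but it also has to make the cuts encode a Boolean formula.

\subsection{Our contribution}

We ask how hard it is to find a compression after which at most $k$ of the $n$ banks default.
Throughout, endowments are nonnegative and compressions are real-valued; the model is defined
in Section~\ref{sec:prelim}.

In Section~\ref{sec:hard} we show that the problem is $\NP$-hard for each fixed $k\ge2$. It is
even hard to distinguish $k$ defaults from more than $n-n^\varepsilon$
(Theorem~\ref{thm:two}). Hence the algorithm of \citet{CMPS} has no polynomial-time extension
to two defaults unless $\mathsf P=\NP$, and a simple approximation algorithm of ratio $(n-1)/2$
is asymptotically optimal (Corollary~\ref{cor:apx}). For unrestricted $k$ the problem is
$\ER$-complete, and so is saving a given bank (Theorem~\ref{thm:er}). These results are proved
for proportional clearing without default costs.

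In Section~\ref{sec:alg} we give an exact algorithm for priority-proportional clearing with
default costs. For each fixed $k$, its running time is polynomial in the input size and in the
sum of the integer liabilities and endowments (Theorem~\ref{thm:alg}). We also show that the
problem is in $\NP$ for fixed~$k$. Thus it is \emph{weakly} $\NP$-complete for every fixed
$k\ge2$. The degree of the polynomial must grow with $k$ unless $\mathsf{FPT}=\mathsf W[2]$
(Proposition~\ref{prop:w2}).

Proofs of the statements marked with $\star$ are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $[r]=\{1,\dots,r\}$, and $a(I)=\sum_{i\in I}a_i$ for a vector $a$ and an index set~$I$.

A \emph{market} $M=(N,L,e,\alpha,\beta)$ consists of a set $N$ of $n$ banks, liabilities
$L_{ij}\ge0$ of $i$ towards $j$ with $L_{ii}=0$, endowments $e_i\ge0$, and default cost
parameters $\alpha_i,\beta_i\in[0,1]$. All these numbers are rational. The market has
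\emph{no default costs} if every $\alpha_i$ and $\beta_i$ is~$1$. The pairs $(i,j)$ with
$L_{ij}>0$ are its \emph{arcs}. We put $L_i=\sum_jL_{ij}$, and define the \emph{net debt} and
the \emph{net worth} of bank $i$ by
\[
d_i=\sum_j(L_{ij}-L_{ji}),\qquad w_i=e_i-d_i .
\]

\myparagraph{Compressions.}
A \emph{compression} is a real vector $C$ with $0\le C\le L$ and $\sum_jC_{ij}=\sum_jC_{ji}$
for all $i$. It leaves the \emph{residual liabilities} $x=L-C$. Net debts and net worths are
unaffected, and $C$ vanishes on every arc that lies on no directed cycle.

\myparagraph{Clearing.}
Under \emph{priority-proportional clearing}, the creditors of each bank are partitioned into
an ordered list of groups. To \emph{distribute} an amount, the bank pays its residual
liabilities group by group. The first group that cannot be paid in full shares what is left in
proportion to its residual claims. \emph{Proportional clearing} is the case of a single group.

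Let $0\le p\le x$ be a vector of payments. Bank $i$ is \emph{solvent} under $p$ if
$e_i+\sum_jp_{ji}\ge\sum_jx_{ij}$, and it \emph{defaults} otherwise. Let $F(p)$ be the vector in
which every solvent bank pays in full and every defaulting bank $i$ distributes
$\alpha_ie_i+\beta_i\sum_jp_{ji}$. A \emph{clearing vector} is a fixed point of~$F$. The map $F$
is monotone, so by Tarski's fixed point theorem every $p$ with $p\le F(p)$ lies below some
clearing vector. Rearranging the definition of solvency gives the following.

\begin{observation}\label{obs}
Bank $i$ is solvent if and only if its \emph{loss} $\sum_j(x_{ji}-p_{ji})$ is at most $w_i$.
In particular, a bank of negative net worth always defaults.
\end{observation}

Let $\opt(M)$ be the least number of defaulting banks over all compressions and all clearing
vectors of the compressed market. Multiplying $L$ and $e$ by a positive number does not change
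$\opt(M)$.

\begin{center}
\fbox{\begin{tabular}{lp{0.7\textwidth}}
\multicolumn{2}{l}{\OC}\\
{\bf Input:}& A market $M$ with its priority lists, and an integer $k$.\\
{\bf Question:}& Is $\opt(M)\le k$?
\end{tabular}}
\end{center}

The class $\ER\supseteq\NP$ consists of the problems that reduce in polynomial time to deciding
whether a Boolean combination of polynomial inequalities with integer coefficients has a real
solution.

\section{Computational Intractability of Limiting the Number of Defaults}\label{sec:hard}

In this section, clearing is proportional and there are no default costs. Thus a defaulting
bank pays the same fraction, smaller than one, of each residual liability. We prove two
theorems.

\begin{theorem}\label{thm:two}
Fix $k\ge2$ and $\varepsilon\in(0,1)$. It is $\NP$-hard to distinguish markets with
$\opt(M)=k$ from markets with $\opt(M)>n-n^\varepsilon$, even under proportional clearing
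without default costs.
\end{theorem}

\begin{theorem}\label{thm:er}
\OC\ is $\ER$-complete. So is deciding whether a given bank is solvent for some compression and
some clearing vector. Both statements hold under proportional clearing without default costs,
with integer liabilities and endowments bounded by a polynomial in~$n$.
\end{theorem}

\subsection{From blueprints to markets}

Both reductions rely on the same mechanism. Suppose that bank $b$ has net worth $-1$, is paid
in full, and has total residual liabilities $X_b$. Then its creditors lose the fraction $1/X_b$
of their claims. A claim that cannot be compressed gives a condition on $1/X_b$. A claim that
can be compressed gives a demand for compression that is affine in $X_b$. We first describe the
systems of conditions that can be expressed in this way.

\myparagraph{Blueprints.}
A \emph{blueprint} consists of the following data, in which all numbers are rational:
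\begin{itemize}
\item a nonempty set $B$, a number $H$, and numbers $\ell_b\in[2,H]$ for $b\in B$;
\item a family $\Pi$ of disjoint pairs of elements of $B$, and a number $\rho\in(0,1]$;
\item a digraph with nonnegative capacities on a nonempty node set $V$, where each node $v$ has
an \emph{owner} $b(v)\in B$ and a \emph{supply} $\sigma_v=\kappa_v-\omega_vX_{b(v)}$ with
$\omega_v>0$;
\item optionally, a number $Z\le H|B|$.
\end{itemize}
Let $\capa(S)$ be the total capacity of the arcs leaving $S\subseteq V$. A \emph{solution} is a
vector $X\in\mathbb R^B$ with
\begin{align}
X_b&\ge\ell_b &&\text{for all } b\in B,\tag{B1}\\
1/X_b+1/X_{b'}&=\rho&&\text{for all }\{b,b'\}\in\Pi,\tag{B2}\\
\sigma(S)&\le\capa(S)&&\text{for all }S\subseteq V,\tag{B3}\\
X(B)&=Z&&\text{if $Z$ is given.}\tag{B4}
\end{align}
It is \emph{bounded} if $X_b\le H$ for all $b$. Put $Q=\sum_{v\in V}(|\kappa_v|+H\omega_v)$,
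and call an arc of capacity $Q$ \emph{wide}. For $X\in[0,H]^B$ we have $\sum_v|\sigma_v|\le Q$,
so (B3) then holds for every set that is left by a wide arc.

\begin{lemma}\label{lem:blue}
Consider a blueprint and an integer $R\ge1$. Let $k=|B|+1$ if $Z$ is given, and $k=|B|$
otherwise. In time polynomial in $R$ and the size of the blueprint, one can construct a market
that has $k$ banks of negative net worth, banks $y_1,\dots,y_R$, and further banks whose number
does not depend on $R$, such that the following hold.
\begin{itemize}
\item[(a)] If the blueprint has a bounded solution, then for some compression and clearing vector
only the $k$ banks of negative net worth default.
\item[(b)] If the blueprint has no solution, then $y_1,\dots,y_R$ default for every compression and
every clearing vector.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Construction.}
Let $\zeta=1/(2\omega(V))$. We create a bank for each element of $B\cup V$, a hub $h$, a bank
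$o_P$ for each $P\in\Pi$, and banks $y_1,\dots,y_{R+1}$. The liabilities are:
\begin{itemize}
\item $L_{b(v),v}=\zeta(Q+\kappa_v)$ and $L_{v,h}=\zeta Q$ for $v\in V$;
\item $L_{v,v'}$ equal to $\zeta$ times the capacity, for each arc $(v,v')$ of the blueprint;
\item $L_{b,h}=H$ for $b\in B$, and $L_{b,o_P}=1$ for $b\in P\in\Pi$.
\end{itemize}
This fixes $L_b\ge H$ for each $b\in B$. If $Z$ is not given, then $h$ owes $L_b-\ell_b$ to each
$b\in B$. If $Z$ is given, these amounts are owed by a new bank $s$ instead. In that case we
also add a bank $b_0$ with no endowment, and set
\[
L_{h,b_0}=L_{b_0,s}=\Lambda:=\sum_{b\in B}L_b-Z\ge0,\qquad L_{b_0,y_{R+1}}=1 .
\]
Each $b\in B$ has endowment $\ell_b-1$. Thus the banks of $B$, and $b_0$ if present, have net
worth~$-1$.

We call the banks of $V$, the banks $o_P$, the hub and (if present) $s$ the \emph{guards}. Each
guard owes $y_1$ one unit more than the sum of its own claims, so its net debt is positive. We
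can therefore give the guards nonnegative endowments such that
\[
w_v=\zeta\omega_v,\qquad w_{o_P}=\rho,\qquad w_s=0,\qquad w_h=|B|-\tfrac12-\rho|\Pi|\ge0 .
\]
The net worths of the guards add up to $|B|$. Finally, the banks $y_j$ have no endowment, and
for $j\le R$ bank $y_j$ owes $y_{j+1}$ the total amount that the guards owe $y_1$. So
$y_1,\dots,y_R$ have net worth zero. No arc entering a bank $y_j$ or $o_P$ lies on a cycle.

\myparagraph{Proof of (b).}
Fix a compression and a clearing vector. If a guard defaults, then $y_1$ has a positive loss
and defaults, and then so do $y_2,\dots,y_R$. Suppose instead that all guards are solvent. We
show that the numbers $X_b=\sum_jx_{bj}$ form a solution.

At most $L_b-\ell_b$ units of compression pass through $b\in B$, which gives (B1). The only
debtor of $b$ is a guard, so $b$ has assets $X_b-1$ and each creditor $j$ loses $x_{bj}/X_b$.
All creditors of $b$ are guards. Hence the banks of $B$ cause the guards a total loss of $|B|$,
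which equals their total net worth. By Observation~\ref{obs}, the loss that $B$ causes to each
guard is exactly that guard's net worth.

For the guard $o_P$, this is (B2). For $v\in V$, it says that
$x_{b(v),v}=\zeta\omega_vX_{b(v)}$, that is,
\begin{equation}\label{eq:inflow}
C_{b(v),v}=\zeta(Q+\sigma_v).
\end{equation}
So at least $\zeta(Q|S|+\sigma(S))$ units of compression enter a set $S\subseteq V$, while at
most $\zeta(Q|S|+\capa(S))$ can leave it. This proves (B3). If $Z$ is given, then $b_0$ defaults
and $w_s=0$, so $x_{b_0,s}=0$. Thus exactly $\Lambda$ units of compression pass from $s$ to $B$.
This means $\sum_b(L_b-X_b)=\Lambda$, which is (B4).

\myparagraph{Proof of (a).}
Let $X$ be a bounded solution. Define $C_{b(v),v}$ by~\eqref{eq:inflow}; this value lies in
$[0,L_{b(v),v}]$. By (B3) and the max-flow min-cut theorem, these amounts can be forwarded to
$h$ along the arcs within $V$ and from $V$ to $h$. We use such a flow as the compression on these
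arcs.

For $b\in B$, the residual liabilities towards banks other than $h$ now sum to at most
$X_b/2+1\le X_b$. Since $X_b\le H$, we can compress $(b,h)$ so that the total residual liability
of $b$ is exactly $X_b$. We compress the arc entering $b$ by $L_b-X_b\in[0,L_b-\ell_b]$. If $Z$
is given, we also compress $(h,b_0)$ and $(b_0,s)$ completely. Flow is conserved at every bank
other than $h$, using (B4) at $s$. Hence it is conserved at $h$ too.

Let each $b\in B$ pay the fraction $1-1/X_b$ of its liabilities, let $b_0$ pay nothing, and let
all other banks pay in full. Then the banks of $B$ and $b_0$ pay exactly their assets. By
\eqref{eq:inflow} and (B2), each guard other than $h$ loses exactly its net worth. The losses of
the guards add up to $|B|$, so the same is true for $h$. The banks $y_1,\dots,y_R$ lose nothing,
and $y_{R+1}$ has no liabilities. This is the required clearing vector.
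\end{proof}

\subsection{Hardness for two defaulting banks}

When $|B|=2$, condition (B2) leaves a single real parameter $t$. We will use exponentially many
cut conditions to keep $t$ close to a finite Cantor set whose points are truth assignments.

For $i\in[r]$ let $a_i=3^i$ and $W_i=\sum_{j<i}a_j$, so that $2W_i<a_i$. Define $q_1,\dots,q_r$
by $q([i])=a_iW_i$; then $0\le q_i\le a_iW_i$. For $I,J\subseteq[r]$ put
\[
E_{I,J}(t)=\bigl(t-a(I)\bigr)\bigl(t-a(J)\bigr)+q(I\triangle J).
\]

\begin{lemma}[$\star$]\label{lem:cantor}
Let $\mathcal C=\{a(K):K\subseteq[r]\}$.
\begin{itemize}
\item[(i)] For all $I,J,K\subseteq[r]$ we have $E_{I,J}(a(K))\ge0$. Moreover, $E_{I,J}(a(K))\ge1$
unless $I\cap J\subseteq K\subseteq I\cup J$.
\item[(ii)] If $A<A'$ are consecutive elements of $\mathcal C$, then there are $I,J$ with
$E_{I,J}(t)=(t-A)(t-A')$ for all~$t$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
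We reduce from \textsc{3-sat}. Let $\varphi$ have $r$ variables and $m$ clauses. We identify an
assignment with the set $I\subseteq[r]$ of its true variables. For $c\in[m]$, let $\theta_c(I)$
be the number of literals of the $c$-th clause that are true under $I$, minus $\frac12$. Let
$\theta_0=0$. Each $\theta_c$ is an affine function of the indicator vector of~$I$.

\myparagraph{The parameters.}
Put $T=a([r])$ and $G=11T^3$. Our blueprint has no $Z$, and
\[
B=\{1,2\},\quad\Pi=\{B\},\quad\rho=2/G,\quad\ell_1=G-T,\quad\ell_2=G,\quad H=2G .
\]
Write $X_1=G-t$ and $X_2=G+t+\delta$. Under (B1) and (B2), the bound $X_2\ge G$ forces
$X_1\le G$. After clearing denominators, we see that (B1) and (B2) together are equivalent to
\begin{equation}\label{eq:curve}
0\le t\le T\qquad\text{and}\qquad G\delta/2=t^2+t\delta .
\end{equation}
In that case $0\le\delta=2t^2/(G-2t)\le 2/(9T)$, and in particular $X\in[0,H]^2$.

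\myparagraph{The digraph.}
The digraph is the disjoint union of one gadget for each $c\in\{0,\dots,m\}$. To describe
gadget $c$, put $g_i=q_i+\theta_c(\{i\})-\theta_c(\emptyset)$, so that
$g(I)=q(I)+\theta_c(I)-\theta_c(\emptyset)$. It has nodes $u_1,\dots,u_r,z_1$ owned by $1$ and
nodes $v_1,\dots,v_r,z_2$ owned by $2$, with supplies
\begin{align*}
\sigma_{u_i}&=a_it-g_i,&\sigma_{z_1}&=(G/2+T)\,t-g([r])-2\theta_c(\emptyset),\\
\sigma_{v_i}&=g_i-a_i(t+\delta),&\sigma_{z_2}&=-(G/2)(t+\delta).
\end{align*}
As $t=G-X_1$ and $t+\delta=X_2-G$, these have the required form. For $i\ne j$ there is an arc
$(u_i,v_j)$ of capacity $a_ia_j$, and the arc $(u_i,v_i)$ has capacity $a_i^2-2q_i>0$. Each of
$z_1,z_2$ receives a wide arc from every other node of the gadget.

Assume~\eqref{eq:curve}. Condition (B3) can be checked in each gadget separately. A nonempty
subset of a gadget that misses $z_1$ or $z_2$ is left by a wide arc. The other nonempty subsets
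are
\[
S=\{z_1,z_2\}\cup\{u_i:i\in I\}\cup\{v_j:j\notin J\},\qquad I,J\subseteq[r].
\]
For such a set,
\begin{align*}
\capa(S)&=a(I)a(J)-2q(I\cap J),\\
\sigma(S)&=t\bigl(a(I)+a(J)\bigr)-q(I)-q(J)-\theta_c(I)-\theta_c(J)
-\delta\bigl(T-a(J)\bigr)-G\delta/2 .
\end{align*}
Subtracting and using~\eqref{eq:curve}, we find that (B3) is equivalent to
\begin{equation}\label{eq:cut}
E_{I,J}(t)+\theta_c(I)+\theta_c(J)+\delta\bigl(t+T-a(J)\bigr)\ge0
\qquad\text{for all }c,I,J .
\end{equation}
The last term on the left lies between $0$ and $2T\delta\le\frac49$.

\myparagraph{From an assignment to a solution.}
Let $K$ satisfy $\varphi$. Take $t=a(K)$ and let $\delta$ be given by~\eqref{eq:curve}. If
$\theta_c(I)+\theta_c(J)\ge0$, then \eqref{eq:cut} follows from Lemma~\ref{lem:cantor}(i).
Otherwise $c\ge1$, both $I$ and $J$ falsify clause $c$, and $\theta_c(I)+\theta_c(J)=-1$. Then
$I$ and $J$ agree on the variables of that clause, so every set between $I\cap J$ and $I\cup J$
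falsifies it as well. Thus $K$ is not such a set, $E_{I,J}(t)\ge1$, and \eqref{eq:cut} holds
again. We have obtained a bounded solution.

\myparagraph{From a solution to an assignment.}
Given a solution, choose consecutive elements $A<A'$ of $\mathcal C$ with $A\le t\le A'$, and
let $a(K)$ be one of them that is nearest to $t$. Lemma~\ref{lem:cantor}(ii) and
\eqref{eq:cut} for $c=0$ give
\[
\bigl(t-a(K)\bigr)^2\le(t-A)(A'-t)\le\tfrac49 .
\]
If $K$ falsified a clause $c$, then the left side of \eqref{eq:cut} for $I=J=K$ would be at most
$\frac49-1+\frac49<0$. Hence $K$ satisfies~$\varphi$.

\myparagraph{The gap.}
Apply Lemma~\ref{lem:blue}, and add $k-2$ banks with no endowment that each owe one unit to
$y_{R+1}$. The number $n_0=n-R$ does not depend on $R$, so we may choose
$R=n_0^{\lceil1/\varepsilon\rceil}$. All numbers have polynomially many bits. If $\varphi$ is
satisfiable, then $\opt(M)=k$. Otherwise $\opt(M)>R=n-n_0\ge n-n^\varepsilon$. By padding
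$\varphi$, we may assume that $k\le n-n^\varepsilon$, so the two cases are disjoint.
\end{proof}

This gap is asymptotically the largest possible. The algorithm in the next statement just
combines the one-default test and the greedy compression of \citet{CMPS}.

\begin{corollary}[$\star$]\label{cor:apx}
For markets with $n\ge3$ banks, proportional clearing and no default costs, the minimum number
of defaults can be approximated in polynomial time within the factor $(n-1)/2$. For every fixed
$\varepsilon\in(0,1)$, achieving the factor $(n-n^\varepsilon)/2$ for all large $n$ is
$\NP$-hard.
\end{corollary}

\subsection{Hardness for an unbounded number of defaulting banks}

\begin{proof}[Proof of Theorem~\ref{thm:er}]
The definitions of a compression and of a clearing vector are Boolean combinations of
polynomial inequalities in $C$ and $p$, and defaults can be counted with $0$--$1$ variables.
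So both problems are in $\ER$.

\citet{AAM} proved that it is $\ER$-hard to decide whether a system of equations of the forms
$\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution in $[\frac12,2]^r$. Given such
a system, add variables $\xi_i'\in[\frac12,2]$ with $\xi_i\xi_i'=1$, and replace every original
equation $\xi_i\xi_j=1$ by $\xi_j=\xi_i'$. Substitute $X_i=2(\xi_i+1)$ and
$X_{r+i}=2(\xi'_i+1)$. The new system has $2r$ variables in $[3,6]$. It consists of linear
equations with bounded integer coefficients and of the equations $1/X_i+1/X_{r+i}=\frac12$ for
$i\in[r]$.

We express this system by a blueprint with
\[
B=\{b,\bar b:b\in[2r]\},\quad\Pi=\{\{i,r+i\}:i\in[r]\},\quad
\rho=\tfrac12,\quad H=6,\quad Z=18r,
\]
and all lower bounds equal to $3$. Consider an inequality $\sum_v\omega_vX_{b(v)}\ge\kappa$ with
positive coefficients. We represent it by a separate component of the digraph, with one node
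$v$ for each term and wide arcs in both directions between any two nodes. One node has
$\kappa_v=\kappa$, and the others have $\kappa_v=0$. Then (B3) for this component implies the
inequality, and is equivalent to it when $X\in[0,H]^B$.

In this way we first impose $X_b+X_{\bar b}\ge9$ for all $b\in[2r]$. By (B4), every solution
then has $X_{\bar b}=9-X_b$, and so lies in $[3,6]^B$ by (B1). Next, we split each linear
equation into two inequalities of the form $\ge$. We replace each negative term $-\omega X_b$ by
$\omega X_{\bar b}-9\omega$, and impose the resulting inequalities. The blueprint has a solution
if and only if the given system does, and all its solutions are bounded.

Apply Lemma~\ref{lem:blue} with $R=1$. The system is solvable if and only if
$\opt(M)\le4r+1$, and also if and only if $y_1$ can be saved. After multiplication by
$2\omega(V)$, all liabilities and endowments are polynomially bounded integers.
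\end{proof}

\section{Saving All but a Fixed Number of Banks}\label{sec:alg}

The proof of Theorem~\ref{thm:two} uses exponentially large numbers. We now show that this
cannot be avoided unless $\mathsf P=\NP$, even with priorities and default costs. For a market
with integer liabilities and endowments, let $U=2+\sum_{i,j}L_{ij}+\sum_ie_i$. Let $|M|$ be the
binary encoding length of~$M$.

\begin{theorem}\label{thm:alg}
Under priority-proportional clearing with arbitrary rational default costs, \OC\ with $k\ge1$
and integer liabilities and endowments can be solved in time $n^{O(k)}U^{O(k^7)}|M|^{O(1)}$.
For each fixed $k$, the problem with binary input is in $\NP$.
\end{theorem}

The plan is to write the problem as a linear program with at most $k$ real parameters. We then
show that its infeasibility is always witnessed by a network with $O(k^3)$ nodes. There are few
such networks, so only a few parameter values need to be tested.

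\subsection{Compression with fixed parameters}

A \emph{guess} consists of a set $D$ of at most $k$ banks and one priority group of each
$b\in D$, called its \emph{critical} group. Let $\mu\in[0,1]^D$. We give each arc $a=(i,j)$ a
\emph{label} $\tau_a$, the fraction of it that is to remain unpaid. If $i\notin D$, the label is
$0$. If $i\in D$, the label is $0$, $\mu_i$ or $1$ according as $j$ lies before, in, or after the
critical group of $i$. Let $\mathcal S(\mu)$ be the following linear system in $x$:
\begin{align}
0\le x_a&\le L_a&&\text{for all arcs }a,\notag\\
\sum_{a\in\mathrm{out}(i)}x_a-\sum_{a\in\mathrm{in}(i)}x_a&=d_i&&\text{for all }i,\tag{Net}\\
\sum_{a\in\mathrm{in}(i)}\tau_ax_a&\le w_i&&\text{for }i\notin D,\tag{Loss}\\
\sum_{a\in\mathrm{out}(b)}(1-\tau_a)x_a-\beta_b\sum_{a\in\mathrm{in}(b)}(1-\tau_a)x_a
&\le\alpha_be_b&&\text{for }b\in D.\tag{Budget}
\end{align}

\begin{lemma}[$\star$]\label{lem:lp}
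We have $\opt(M)\le k$ if and only if $\mathcal S(\mu)$ is feasible for some guess and some
$\mu\in[0,1]^D$.
\end{lemma}

\myparagraph{Merging solvent banks.}
Fix a guess. A partition of $N\setminus D$ defines a \emph{merged system} as follows. Each class
becomes one node, whose values $d$ and $w$ are the sums over the class. Arcs inside a class are
deleted. Parallel arcs whose labels are the same symbol ($0$, $\mu_b$ or $1$) are replaced by one
arc carrying the sum of their liabilities. The merged system consists of the constraints above
for this smaller network.

\begin{lemma}\label{lem:merge}
There is a number $K=O(k^3)$, depending only on $k$, with the following property. For every
$\mu\in[0,1]^D$, the system $\mathcal S(\mu)$ is feasible if and only if all its merged systems
with at most $K$ classes are feasible.
\end{lemma}

\begin{proof}
Summing a solution of $\mathcal S(\mu)$ over merged arcs gives a solution of any merged system.
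Suppose now that $\mathcal S(\mu)$ is infeasible.

Take multipliers $\pi_i\in\mathbb R$ for (Net), and $\eta_i\ge0$ for (Loss) and (Budget). By
Farkas' lemma, a system of our form is infeasible if and only if some choice of multipliers makes
\[
\Phi=\sum_{i\notin D}\eta_iw_i+\sum_{b\in D}\eta_b\alpha_be_b-\sum_i\pi_id_i
+\sum_aL_a\max\{0,c_a\}
\]
negative, where for $a=(i,j)$
\[
c_a=\pi_i-\pi_j+\begin{cases}
0&\text{if }i,j\notin D,\\
\beta_j\eta_j&\text{if }i\notin D,\ j\in D,\\
-\tau_a\eta_j-(1-\tau_a)\eta_i&\text{if }i\in D,\ j\notin D,\\
(1-\tau_a)(\beta_j\eta_j-\eta_i)&\text{if }i,j\in D.
\end{cases}
\]
Fix multipliers with $\Phi<0$. We keep those of $D$, and move the points
$P_i=(\pi_i,\eta_i)$, $i\notin D$, to a small set of positions.

Choose $Y>0$ such that the rectangle $[-Y,Y]\times[0,Y]$ contains all the $P_i$. In the plane with
coordinates $(\pi,\eta)$, draw the four lines bounding the rectangle and, for each $b\in D$, the
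lines
\[
\pi-\pi_b+\beta_b\eta_b=0\qquad\text{and}\qquad
\pi_b-\pi-\tau\eta-(1-\tau)\eta_b=0\quad\text{for }\tau\in\{0,\mu_b,1\}.
\]
These are at most $4k+4$ lines. Add a vertical line through every point of the rectangle where
two of them cross. The rectangle is now divided into $O(k^2)$ vertical slabs, and each slab
into $O(k)$ trapezoids, some of which may be triangles. Let $K=O(k^3)$ bound the total number of
their corners. If an arc $a$ joins $i\notin D$ to a bank of $D$, in either direction, then
$\max\{0,c_a\}$ is an affine function of $P_i$ on each closed trapezoid.

We use threshold rounding, as is usual for minimum cuts. For each $i\notin D$, choose a trapezoid
containing $P_i$. Let $P_{00},P_{01}$ be its lower and upper left corners, and $P_{10},P_{11}$
its lower and upper right corners. There are $s_i,s_i'\in[0,1]$ with
\[
P_i=(1-s_i)\bigl((1-s_i')P_{00}+s_i'P_{01}\bigr)+s_i\bigl((1-s_i')P_{10}+s_i'P_{11}\bigr).
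\]
Draw independent uniform numbers $\xi,\xi'\in[0,1)$, shared by all banks. Move $P_i$ to a corner,
which is a right one exactly if $\xi<s_i$ and an upper one exactly if $\xi'<s'_i$.

The expected position of each point is its original position. Hence the linear terms of $\Phi$,
and the terms of the arcs incident to $D$, are preserved in expectation. Moreover, if
$\pi_i\le\pi_j$ for $i,j\notin D$, then this still holds after the rounding. So for an arc
between banks outside $D$, the value $\max\{0,\pi_i-\pi_j\}$ is either always $0$ or always
$\pi_i-\pi_j$, and it is preserved in expectation too. Therefore some outcome has $\Phi<0$.

For such an outcome, merge the banks that were moved to the same corner, and give each class the
multipliers of its members. Deleted arcs have $c_a=0$, and arcs that are merged have equal values
$c_a$. Thus $\Phi$ is unchanged, and the merged system is infeasible.
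\end{proof}

\subsection{The algorithm}

We use two known results.
\begin{itemize}
\item[(F1)] Given $s$ polynomials in at most $k$ variables, of degree at most $\Delta\ge2$ and with
integer coefficients of at most $\lambda$ bits, one can compute in time
$(s\Delta)^{O(k)}\lambda^{O(1)}$ a set of real points that realizes every sign vector attained by
the polynomials. The coordinates of each point are given in a common number field of degree
$\Delta^{O(k)}$, with encoding length $\Delta^{O(k)}\lambda^{O(1)}$ \citep[Chapter~13]{BPR}.
\item[(F2)] A linear program with real algebraic coefficients can be solved in time polynomial in
its encoding length and in the degree of a number field containing its coefficients
\citep{AB,Bel}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We begin with a remark on a system $Ax\le f$ that includes upper and lower bounds on all
variables. It is feasible if and only if it has a vertex. That is, for some set $I$ of rows,
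$A_I$ must be square and nonsingular, and $x=A_I^{-1}f_I$ must satisfy all other rows. The slack
of row $j$ at this point is
\begin{equation}\label{eq:minor}
f_j-A_jx=\det\begin{pmatrix}A_I&f_I\\A_j&f_j\end{pmatrix}\Big/\det A_I .
\end{equation}
So the signs of the minors of $(A\mid f)$ determine whether the system is feasible.

\myparagraph{Algorithm.}
For each guess, we do the following.
\begin{enumerate}
\item List all networks that consist of $D$ and at most $K$ further nodes, have at most one arc
for each ordered pair of nodes and each possible label, and have integer data $L_a\in[0,U]$ and
$d_i,w_i\in[-U,U]$. The values $\alpha_b,\beta_b,e_b$ for $b\in D$ are those of~$M$.
\item Write the system of each listed network as $A(\mu)x\le f$. Let $\mathcal F$ consist of all
minors of all matrices $(A(\mu)\mid f)$, regarded as polynomials in $\mu$, together with $\mu_b$
and $1-\mu_b$ for $b\in D$.
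\item Clear denominators and apply (F1) to $\mathcal F$. For each resulting point
$\mu\in[0,1]^D$, test the original system $\mathcal S(\mu)$ using (F2).
\end{enumerate}
For $D=\emptyset$ there is no parameter and just one system to test. We answer yes if some tested
system is feasible.

\myparagraph{Correctness.}
The list contains the network of every merged system with at most $K$ classes. If two points of
$[0,1]^D$ give the same signs to $\mathcal F$, then the same merged systems are feasible at both.
By Lemma~\ref{lem:merge}, $\mathcal S$ is then feasible at both points or at neither. Hence, if
$\mathcal S(\mu)$ is feasible for some $\mu\in[0,1]^D$, it is feasible at a tested point.
Lemma~\ref{lem:lp} shows that the answer is correct.

\myparagraph{Running time.}
There are $n^{O(k)}$ guesses. A listed network is described by $O(k^6)$ integers, so there are
$U^{O(k^6)}$ of them. Each matrix has $O(k^6)$ rows and columns, and its entries are affine in
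$\mu$. It thus has $2^{O(k^6)}$ minors, of degree $O(k^6)$ and with coefficients of
$(k|M|)^{O(1)}$ bits. The bound now follows from (F1) and (F2).

\myparagraph{Membership in $\NP$.}
We use a basis as a certificate, as \citet{BCLL} do for one parameter. Write $\mathcal S(\mu)$
itself as $A(\mu)x\le f$. The certificate consists of a guess and a set $I$ of rows. The
determinants in \eqref{eq:minor} are polynomials of degree $O(n^2)$ in at most $k$ variables. For
fixed $k$ they can be computed in polynomial time by interpolation. By (F1), we can then decide in
polynomial time whether some $\mu\in[0,1]^D$ makes $A_I$ nonsingular and all slacks nonnegative.
\end{proof}

The degree of the polynomial in Theorem~\ref{thm:alg} cannot be made independent of $k$ unless
$\mathsf{FPT}=\mathsf W[2]$.

\begin{proposition}[$\star$]\label{prop:w2}
\OC\ is $\mathsf W[2]$-hard with parameter $k$, even under proportional clearing without default
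costs and with integer liabilities and endowments at most~$n$.
\end{proposition}

\section{Summary and Open Questions}

We have shown that limiting the number of defaults to $k$ by portfolio compression is weakly
$\NP$-complete for each fixed $k\ge2$, and $\ER$-complete when $k$ is part of the input. The
lower bounds need neither priorities nor default costs, and the upper bounds allow both.

Some questions remain. We have not tried to optimize the exponent $O(k^7)$ in
Theorem~\ref{thm:alg}; can it be made linear in $k$? Our hard instances for two defaults contain
large complete bipartite graphs. Does the problem for fixed $k$ become polynomial on networks of
bounded treewidth? Finally, our results do not address the question of \citet{CMPS} about markets
with a single directed cycle.

\appendix
\section{Proofs Deferred from Section~\ref{sec:hard}}

\subsection{Proof of Lemma~\ref{lem:cantor}}
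Since $a_i>W_i$, for distinct sets $I,J$ we have $a(I)<a(J)$ exactly when the largest element of
$I\triangle J$ belongs to~$J$.

(i) Let $t=a(K)$, and assume by symmetry that $a(I)\le a(J)$. If $t\notin[a(I),a(J)]$, then the
product in $E_{I,J}(t)$ is a positive integer and we are done. If $t$ is an endpoint of this
interval, then $K\in\{I,J\}$ and $E_{I,J}(t)=q(I\triangle J)\ge0$, as required.

Now let $a(I)<t<a(J)$. Put $\Delta=I\triangle J$, $i=\max\Delta$ and $Y=[i]\setminus\Delta$.
Then $i\in J\setminus I$, and the sets $I,J,K$ agree on all elements larger than~$i$. If
$i\notin K$, then $t-a(I)\le W_i$; if $i\in K$, then $a(J)-t\le W_i$. So one of these two
distances, say $u$, satisfies $u\le W_i\le a(\Delta)/2$. The two distances sum to at most
$a(\Delta)=a_i+W_i-a(Y)$. Hence
\[
\bigl(t-a(I)\bigr)\bigl(a(J)-t\bigr)\le u\bigl(a(\Delta)-u\bigr)
\le W_i\bigl(a(\Delta)-W_i\bigr)=W_i\bigl(a_i-a(Y)\bigr).
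\]
As $q(\Delta)=a_iW_i-q(Y)$, we obtain
\[
E_{I,J}(t)\ge\sum_{j\in Y}(a_jW_i-q_j)\ge\sum_{j\in Y}a_j(W_i-W_j)\ge|Y| .
\]
If $Y=\emptyset$, then $I$ and $J$ differ on all of $[i]$ and agree with $K$ elsewhere, so
$I\cap J\subseteq K\subseteq I\cup J$. This proves~(i).

(ii) As in binary counting, consecutive elements have the form $A=a(I)+W_i$ and $A'=a(I)+a_i$
for some $i$ and some $I\subseteq\{i+1,\dots,r\}$. With $J=I\cup[i]$ and $t'=t-a(I)$,
\[
E_{I,J}(t)=t'(t'-a_i-W_i)+a_iW_i=(t'-W_i)(t'-a_i)=(t-A)(t-A'),
\]
as claimed.\qed

\subsection{Proof of Corollary~\ref{cor:apx}}
If no bank has negative net worth, then paying in full is a clearing vector with no defaults.
Suppose that exactly one bank $b$ has $w_b<0$. When all other banks pay in full, $b$ leaves the
fraction $|w_b|/\sum_jx_{bj}$ of its liabilities unpaid. By Observation~\ref{obs}, $\opt(M)=1$ if
and only if some residual liabilities $x$ satisfy $|w_b|x_{bi}\le w_i\sum_jx_{bj}$ for all
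$i\ne b$. This is a linear program, and we return its solution if it has one.

In all remaining cases $\opt(M)\ge2$. We repeatedly compress a cycle by its smallest residual
liability until no cycle is left, and then compute a clearing vector in topological order. Some
bank has no residual liabilities, so at most $n-1\le\frac{n-1}2\opt(M)$ banks default.

For the lower bound, an algorithm of ratio $(n-n^\varepsilon)/2$ achieves at most
$n-n^\varepsilon$ defaults when $\opt(M)=2$. It therefore separates the two cases of
Theorem~\ref{thm:two}.\qed

\section{Proofs Deferred from Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:lp}}
The bounds on $x$ and (Net) say exactly that $L-x$ is a compression.

Consider a compression and a clearing vector $p$ with at most $k$ defaults. Let $D$ be the set of
defaulting banks. Each $b\in D$ distributes less than it owes. Call its first group that is not
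paid in full critical, and let $\mu_b$ be the unpaid fraction in that group. Then
$p_a=(1-\tau_a)x_a$ on all arcs. So (Budget) holds with equality, and (Loss) holds by
Observation~\ref{obs}.

Conversely, let $x$ solve $\mathcal S(\mu)$, and put $p_a=(1-\tau_a)x_a$. By (Loss), all banks
outside $D$ are solvent under $p$, so they pay in full in $F(p)$. The payments of a bank $b\in D$
in $p$ arise from distributing some amount, which by (Budget) is at most
$\alpha_be_b+\beta_b\sum_jp_{jb}$. In $F(p)$, bank $b$ either distributes the latter amount or
pays in full. Hence $p\le F(p)$, and there is a clearing vector $p'\ge p$. All banks outside $D$
remain solvent under~$p'$.\qed

\subsection{Proof of Proposition~\ref{prop:w2}}
We reduce from \textsc{Dominating Set}, which is $\mathsf W[2]$-hard when parameterized by the
solution size \citep{DF}. Take a graph with vertex set $V$ and closed neighborhoods $\Gamma[v]$.
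Create a bank $b$, and banks $s_v,t_v$ for $v\in V$, with
\[
L_{b,s_v}=|\Gamma[v]|,\qquad L_{s_v,t_u}=1\ \text{ for }u\in\Gamma[v],\qquad
L_{t_u,b}=|\Gamma[u]|-1 .
\]
Bank $t_u$ has endowment $|\Gamma[u]|$, so it never defaults. All other endowments are zero.
Then $w_b=-|V|$ and $w_{s_v}=0$. Thus $b$ always defaults, and $s_v$ is solvent exactly when
$(b,s_v)$ is compressed completely. In that case all arcs leaving $s_v$ are compressed completely
as well.

At most $|\Gamma[u]|-1$ units of compression pass through $t_u$. So for every $u$, some $s_v$
with $v\in\Gamma[u]$ defaults, and the defaulting banks $s_v$ give a dominating set. Conversely,
let $S$ be a dominating set. We can compress by one unit every cycle $(b,s_v,t_u)$ with
$v\notin S$ and $u\in\Gamma[v]$, which saves all $s_v$ with $v\notin S$. Hence $\opt(M)$ is one
more than the minimum size of a dominating set.\qed

\end{document}
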